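# The Range of Validity of the $3^p$ Law for the Hopfield Model

Claude

*Autonomous unpublished manuscript*

Just below the critical temperature, the mean field equations of the Hopfield model with $p$ perfectly balanced patterns have exactly $3^p$ solutions. We ask how many random patterns can be stored in $N$ spins before this count changes. The answer is $(K+o(1))N^{1/4}$, where $K$ is determined by the ground state energy of a mixed spin glass. This holds at all inverse temperatures $1<\beta<\beta_*\approx1.7409$. We also prove that, for balanced patterns and every $p\ge4$, asymmetric solutions exist exactly when $\beta>\beta_*$.

**KEY WORDS:** Hopfield model; symmetric solutions; number of critical points; sharp threshold.

## 1. INTRODUCTION AND MAIN RESULTS

The Hopfield model [1] stores $p$ patterns in the couplings $J_{ij}=N^{-1}\xi_i\cdot\xi_j$ of $N$ Ising spins. Here $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$ lists the values of the patterns at site $i$. If $x/\beta\in\mathbb R^p$ denotes the vector of overlaps, the mean field equations say that $x$ is a critical point of

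$$\Phi_N(x)=\frac{|x|^2}{2\beta}-\frac1N\sum_{i=1}^N\ln\cosh(\xi_i\cdot x)\tag{1.1}$$

Call the patterns *balanced* if the $2^p$ vectors $e_k\in\{\pm1\}^p$ occur equally often among the $\xi_i$. Then $\Phi_N$ equals

$$\Phi(x)=\frac{|x|^2}{2\beta}-E\ln\cosh(\xi\cdot x)\tag{1.2}$$

where $\xi$ is uniform on $\{\pm1\}^p$. The substitution $y_k=\tanh(e_k\cdot x)$ identifies the critical points of $\Phi$ with those of the function $f_\beta(y)$ of Koch and Piasko [3].

For $\beta>1$, each $c\in\{-1,0,1\}^p$ gives a critical point $x^c=\alpha_nc$. Here $n$, the *order* of $c$, is its number of nonzero components, and $\alpha_n>0$ is unique for $n\ge1$. These are the symmetric solutions of Amit, Gutfreund and Sompolinsky [2]; see also [4]. Koch and Piasko proved their existence and showed that there are no other critical points if

$$1<\beta<1+(9\cdot2^p+500p^8)^{-1}\tag{1.3}$$

We call this count the $3^p$ law.

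Random patterns are at best approximately balanced, and they are far from balanced once $2^p\gg N$. This does not affect the limiting free energy as long as $p=o(N)$ [5, 6]. Our question is when it affects the count: *if random patterns are stored one after another, when does the $3^p$ law first fail?*

The interval (1.3) shrinks to a point as $p$ grows, so we first need the law on a fixed interval. Let $y_*\approx1.6061$ be the positive solution of

$$\frac{\tanh y}{y}=1-\frac12\tanh^2y,\qquad\text{and put}\quad\beta_*=\frac{y_*}{\tanh y_*}\approx1.7409\tag{1.4}$$

We call a function on $\mathbb R^p$ *standard* if it has exactly $3^p$ critical points, all nondegenerate: a local maximum at the origin, and $2^n\binom pn$ points of Morse index $n-1$ for each $1\le n\le p$.

**Theorem 1.1.** (i) If $1<\beta\le\beta_*$, then for every $p$ all critical points of $\Phi$ are symmetric solutions. If $1<\beta<\beta_*$, then $\Phi$ is standard.

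(ii) If $\beta>\beta_*$ and $p\ge4$, then $\Phi$ has a critical point that is not a symmetric solution.

The appearance of asymmetric solutions near the temperature $1/\beta_*\approx0.57$ was found numerically in [2]. The content of part (i) is that no branch, for any $p$, appears earlier.

Now let $1<\beta<\beta_*$ and $\phi=\tanh'=\cosh^{-2}$. Let $Z,Z_r$ be standard Gaussian variables with correlation $r$. Define $\sigma>0$, $\kappa>0$ and $\zeta$ by

$$E\phi(\sigma Z)=\frac1\beta,\qquad\kappa=-\frac13E\phi''(\sigma Z),\qquad\zeta(r)=E\tanh(\sigma Z)\tanh(\sigma Z_r)\tag{1.5}$$

The Hermite expansion shows that $\zeta$ is an odd power series with nonnegative coefficients. Let $X$ be the centered Gaussian field on the unit sphere of $\mathbb R^p$ with covariance $\zeta(e\cdot e')$, and set

$$\mathcal E=\lim_{p\to\infty}\frac1{\sqrt p}\,E\max_{s\in\{\pm1\}^p}X(s/\sqrt p),\qquad K=\left(\frac{2\kappa\sigma^3}{3\sqrt3\,\mathcal E}\right)^{1/2}\tag{1.6}$$

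Thus $\mathcal E$ is the ground state energy of the Ising spin glass with mixture $\zeta$. The limit exists as a consequence of the Parisi formula [11].

**Theorem 1.2.** Let the $\xi_i^\mu$, $i,\mu\ge1$, be independent uniform signs, and fix $1<\beta<\beta_*$ and $\delta>0$. Almost surely, the following hold for all sufficiently large $N$.

(i) For every $p\le(K-\delta)N^{1/4}$, the function $\Phi_N$ is standard.

(ii) For every $p$ with $(K+\delta)N^{1/4}\le p\le N^{0.26}$, it has fewer than $3^p$ critical points.

In particular, if $p_N$ is the first $p$ for which the number of critical points differs from $3^p$, then $p_N/N^{1/4}\to K$ almost surely.

We make no claim about the count for $p>N^{0.26}$. The constant can be estimated from

$$\sigma/\beta\le\sqrt{\pi/2}\;\mathcal E\le\sigma\,[E\phi(\sigma Z)^2]^{1/2}\tag{1.7}$$

which gives $K/\sqrt{\beta-1}\to0.567\ldots$ as $\beta\downarrow1$.

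So the first effect of disorder on the count is to remove critical points. Near a symmetric solution of large order $n$, each rescaled overlap approximately solves a cubic equation $w^3-w+h=0$, where $h$ is of order $n^{3/2}$ times the noise. The noise is of order $N^{-1/2}$ at a given solution. As a function of $c$, however, it behaves like a spin glass Hamiltonian, with maximum $\mathcal E\sqrt{p/N}$ on $\{\pm1\}^p$. The law fails when this maximum makes two roots of the cubic complex.

Other rigorous work with growing $p$ treats the minima near single patterns [7], mixtures of a fixed number of patterns at zero temperature [8], and the free energy [5, 6, 9]. The closest general result is due to Mei, Bai and Montanari [10]. They give a sufficient condition for an empirical landscape to inherit the critical points of its mean. It assumes quantitative nondegeneracy of the mean, which to our knowledge was not available for $\Phi$, and it has no converse. Our Proposition 4.1 is a complex version of their uniform convergence estimate.

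Theorem 1.1 is proved in Section 2, and Theorem 1.2 in Sections 3 and 4.

## 2. BALANCED PATTERNS

Write $T=1/\beta$ and $F=-\nabla\Phi$, so that $F_\mu(x)=E[\xi^\mu\tanh(\xi\cdot x)]-Tx_\mu$. We compare the equations for two components $a=x_\mu$ and $b=x_\nu$. Put

$$u=a+b,\qquad v=a-b,\qquad R=\sum_{\lambda\ne\mu,\nu}x_\lambda\xi^\lambda$$

Let $U,U'$ be uniform on $[-1,1]$, and let $\rho$ have density $3t^2$ on $[0,1]$, with $U,U',\rho,\xi$ independent. Define

$$q(t)=\frac{E\tanh(R+t)}t=E\phi(R+tU),\qquad D=\frac{q(v)-q(u)}{u^2-v^2}$$

Averaging over $\xi^\mu$ and $\xi^\nu$ gives

$$F_\mu+F_\nu=u\,[q(u)-T],\qquad F_\mu-F_\nu=v\,[q(v)-T]\tag{2.1}$$

Since $2t^2ab\,E\phi''(R+t(aU+bU'))=E[\phi(R+tu)-\phi(R+tv)]$, integration over $t\in[0,1]$ yields

$$D=-\tfrac16E\phi''\big(R+\rho(aU+bU')\big)\tag{2.2}$$

This also defines $D$ when $ab=0$.

In the next two propositions, all components of $x$ are nonnegative, $a$ is the largest, and $b>0$. We denote by $r\le a$ the largest coefficient in $R$, with $r=0$ if there is none. Set $\beta'=1/q(u)\ge1$, and let $g(s)=\cosh2\sqrt s$, so that $g'(t^2)=\sinh(2t)/t$. Put

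$$P=g(v^2),\quad Q=g(u^2),\quad A=g(a^2),\quad j=\frac{g'(u^2)-g'(v^2)}{Q-P},\quad M=\frac{Q+A}{g'(u^2)}$$

$$\Gamma_\theta(t)=1-tj+\theta(1-M/t)$$

**Proposition 2.1.** If $0\le\theta\le\min\{\frac12,\tanh^22r\}$ and $\Gamma_\theta(\beta')\ge0$, then $D\ge\Gamma_\theta(\beta')/\beta'^2$.

*Proof.* By the symmetry of $R$,

$$q(t)=g'(t^2)\,E\,[g(t^2)+\cosh2R]^{-1}\tag{2.3}$$

Let $R'$ be $R$ with a term of coefficient $r$ removed. Given $R'$, the variable $\cosh2R$ takes the values $Y\pm\sqrt V$ with equal probability, where

$$Y=\cosh2r\cosh2R',\qquad V=\tanh^2(2r)\,(Y^2-\cosh^22r)$$

The conditional mean $w_P$ of $(P+\cosh2R)^{-1}$ therefore satisfies $1/w_P=P+Y-V/(P+Y)$. Defining $w_Q$ in the same way, we get

$$\frac1{w_Q}-\frac1{w_P}=(Q-P)(1+\Theta),\qquad\Theta=\frac V{(P+Y)(Q+Y)}$$

Since $A\ge P$ and $A\ge\cosh2r$, we have $V\ge\theta(Y+P)(Y-A)_+$. Also $w_Q\ge1/(Q+Y)$. Hence $\Theta\ge\theta(1-w_Q/w_0)_+$, where $w_0=1/(Q+A)$. With $m(w)=w[1+\theta(1-w/w_0)_+]$, this gives

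$$w_P\ge\psi(w_Q),\qquad\psi(w)=\frac w{1-(Q-P)m(w)}=\sum_{i\ge0}(Q-P)^i\,w\,m(w)^i$$

The series converges on $[0,1/(Q+1)]$, because $m\le1/(Q+1)$ there.

Each term of the series is convex. For $w<w_0$, put $\lambda=\theta w/w_0\le\frac12$ and $L=1+\theta-\lambda\ge1$. Then

$$(wm^i)''=w^{i-1}L^{i-2}\,[\,i(i+1)L(L-2\lambda)+i(i-1)\lambda^2\,]\ge0$$

At $w_0$ the derivative of $m$ jumps upward, and beyond $w_0$ we have $m(w)=w$.

Jensen's inequality now gives $1/Ew_P\le1/\psi(Ew_Q)$. By (2.3), it follows that

$$g'(v^2)\,[\beta'-1/q(v)]\ge(Q-P)\,\Gamma_\theta(\beta')$$

In particular $q(v)\ge q(u)$. Multiply by $q(u)q(v)$ and use $Q-P\ge(u^2-v^2)g'(v^2)$. ∎

**Proposition 2.2.** If $\beta'\le\beta_*$, then $D>(\beta_*-\beta')/300$.

*Proof.* Consider

$$k(s)=\beta_*g'(s)-g(s)=\sum_{i\ge0}\Big(\frac{2\beta_*}{2i+1}-1\Big)\frac{(4s)^i}{(2i)!}$$

The coefficients with $i\ge2$ are negative, so $k'$ is decreasing and concave on $[0,\infty)$. The series also gives

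$$k'(s)\le0.33-0.4s,\qquad|k''(s)|\le1\qquad(0\le s\le1.3)\tag{2.4}$$

By (1.4), both $k'$ and $k-g$ vanish at $s_*=y_*^2/4<0.65$. The coefficient of $(4s)^i/(2i)!$ in $\frac25(k-g)-\beta_*k'$ is

$$-\frac45+\frac{14\beta_*}{5(2i+1)}-\frac{4\beta_*^2}{(2i+1)(2i+3)}$$

which is positive for $i=0$ and negative for $i\ge2$. So this function, divided by $s$, is decreasing. As it vanishes at $s_*$,

$$k-g\ge\tfrac52\beta_*k'\quad\text{on }[0,s_*]\tag{2.5}$$

Now let $s=a^2+b^2$. Let $\ell$ be the average of $k'$ over $[v^2,u^2]=[s-2ab,s+2ab]$. Then $\beta_*j-1=4ab\ell/(Q-P)$, and $\ell\le k'(s)$ by concavity. In particular, $\ell\ge0$ implies $s\le s_*$ and $u^2\le1.3$.

*Case 1: $\ell<0$.* Here $\Gamma_0(\beta')>1-\beta'/\beta_*$, and Proposition 2.1 applies with $\theta=0$.

*Case 2: $\ell\ge0$ and $r\ge0.4$.* Take $\theta=0.44<\tanh^20.8$. From $t\coth t\le1+t^2/3$ we get

$$\frac{4ab\,g'(u^2)}{Q-P}=\frac{2ab(\coth2a+\coth2b)}{a+b}\le1+\frac43ab$$

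By (2.4), $k(u^2)\ge k(s)-2a^2b^2+2ab\ell$. Also $g(a^2)\le g(s)-2b^2$. Using (2.5), we obtain

$$\begin{aligned}\beta_*g'(u^2)\Gamma_\theta(\beta_*)&\ge\theta[k(u^2)-g(a^2)]-\beta_*(1+\tfrac43ab)\ell\\&\ge\theta[\tfrac52\beta_*\ell+0.7b^2+2ab\ell]-\beta_*(1+\tfrac43ab)\ell\\&\ge0.17\ell+0.3b^2-1.45ab\ell\end{aligned}$$

The last expression is positive, because $a^2\ell\le s(0.33-0.4s)<0.07$ and $1.45^2\cdot0.07<4\cdot0.17\cdot0.3$.

Thus $\Gamma_\theta(\beta_*)>0$. Since $\beta_*j\ge1$, this forces $M<\beta_*$. Therefore

$$\Gamma_\theta(\beta')>(\beta_*-\beta')\Big(j-\frac{\theta M}{\beta'\beta_*}\Big)\ge0.13(\beta_*-\beta')$$

and Proposition 2.1 applies again.

*Case 3: $\ell\ge0$ and $r<0.4$.* We use the Fourier representation

$$\phi(t)=\int_0^\infty W(\omega)\cos\omega t\,d\omega,\qquad W(\omega)=\frac\omega{\sinh(\pi\omega/2)}$$

Put $\chi(\omega)=E\cos\omega R$ and $\operatorname{sinc}t=\sin t/t$. Then $q(t)=\int_0^\infty W\chi\operatorname{sinc}(t\omega)\,d\omega$, and so

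$$6D-q(u)=\int_0^\infty W\chi f\,d\omega,\qquad f=\omega^2\bar\gamma-\operatorname{sinc}(u\omega)$$

Here $\bar\gamma$ is the average of $\gamma(t\omega)$ over $t^2\in[v^2,u^2]$, with

$$\gamma(y)=\frac{3(\sin y-y\cos y)}{y^3}=E\operatorname{sinc}(\rho y)$$

On $[0,4.49]$, sinc is decreasing and $\gamma\ge0$. Hence $u\omega\le4.49$ implies $\max\{0,\operatorname{sinc}(u\omega)\}\le\bar\gamma\le1$, and thus $f\ge-(1-\omega^2)_+$. This covers all $\omega\le\omega_1:=\pi/0.8$, where also $0\le\chi\le1$.

For $y\ge4.49$ we have $|\gamma(y)|\le3\sqrt{1+y^2}/y^3<0.16$ and $|\operatorname{sinc}y|<0.23$. Consequently

$$-0.18\,\omega^2\le f\le1.02\,\omega^2\qquad(\omega\ge\omega_1)$$

Finally, if $\chi(\omega)<0$, then $r\omega>\pi/2$ and $|\chi|\le|\cos r\omega|\le0.4(\omega-\omega_1)$. Altogether,

$$6D\ge\frac1{\beta_*}-\int_0^1W(1-\omega^2)\,d\omega-\int_{\omega_1}^\infty W\omega^2[0.18+0.41(\omega-\omega_1)]\,d\omega$$

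The first integral is less than $0.394$, by $t/\sinh t\le1-t^2/6+7t^4/360$. The second is less than $0.18\cdot0.27+0.41\cdot0.263<0.157$, by $W\le2.001\,\omega e^{-\pi\omega/2}$. Since $1/\beta_*>0.574$, we get $D>1/300$. ∎

By continuity, $D\ge(\beta_*-\beta')/300$ also holds for $b=0$ when $\beta'<\beta_*$.

We next describe the Jacobian $F'$ at the symmetric solutions. Since $F_\mu$ is odd in $x_\mu$, the function $G_\mu=F_\mu/x_\mu$ is analytic. We append a dummy component $x_0=0$, for which $G_0=E\phi(\xi\cdot x)-T$. Let $\kappa_{\mu\nu}(x)$ be the value of $2D$ for the pair $\mu,\nu$. Then (2.1) gives

$$G_\mu-G_\nu=\kappa_{\mu\nu}\,(x_\mu^2-x_\nu^2),\qquad F_\mu=G_0x_\mu+\kappa_{\mu0}x_\mu^3\tag{2.6}$$

For a unit vector $e$, let $\psi_e(t)=e\cdot F(te)/t$ and $S=t\,\xi\cdot e$. Then

$$1-T-t^2\le\psi_e(t)\le\frac1t-T,\qquad\psi_e'(t)=-t^{-3}E[S\tanh S-S^2\phi(S)]<0\tag{2.7}$$

Since $E(\xi\cdot e)^2=1$ and $E(\xi\cdot e)^4\le3$, the derivative is bounded away from zero on compact subsets of $(0,\infty)$, uniformly in $e$ and $p$.

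For $c$ of order $n\ge1$, put $\hat c=c/\sqrt n$. The zero of $\psi_{\hat c}$ is $\sigma_n=\sqrt n\,\alpha_n$. Replacing the signs one at a time by Gaussian variables (Lindeberg's method) gives $\psi_{\hat c}(t)=E\phi(tZ)-T+O(1/n)$. Thus

$$\sqrt{1-T}\le\sigma_n\le\beta,\qquad\sigma_n=\sigma+O(1/n)\tag{2.8}$$

As in [3], symmetry splits $\mathbb R^p$ into three eigenspaces of $F'(x^c)$: the line through $c$, its orthogonal complement within the support of $c$, and the vectors vanishing on that support. By (2.6), the respective eigenvalues are

$$\sigma_n\psi_{\hat c}'(\sigma_n),\qquad2\kappa_{\mu\nu}(x^c)\alpha_n^2,\qquad G_0(x^c)=-\kappa_{\nu0}(x^c)\alpha_n^2\tag{2.9}$$

where $\mu\ne\nu$ lie in the support of $c$.

*Proof of Theorem 1.1.* (i) Let $x$ be a critical point. We may take its components to be nonnegative. If $a$ is the largest and another component satisfies $0<b<a$, then $q(u)=q(v)=T$ by (2.1). This contradicts Proposition 2.2, so $x$ is a symmetric solution.

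For $\beta<\beta_*$, the same proposition shows that the eigenvalues (2.9) have signs $-,+,-$. So $x^c$ has index $n-1$. Finally, $F'(0)=(1-T)I$.

(ii) With $\tau=\tanh y$, we have

$$\Big(1-\frac{\tau^2}2\Big)\frac y\tau-1=\sum_{i\ge1}\frac{2i-3}{2(4i^2-1)}\,\tau^{2i}$$

Only the first coefficient is negative. Hence $y_*$ is unique, and this expression is positive for $y>y_*$. For $n=2$ and $y=2\alpha_2$ we have $T=\tau/y$. So the third eigenvalue in (2.9), which equals $1-\tau^2/2-T$, is positive if $\beta>\beta_*$.

For $n=4$ and $y=2\alpha_4$, the second eigenvalue is

$$q(0)-q(y)=1-\frac{\tau^2}2-\frac{\tau(2+\tau^2)}{2y(1+\tau^2)}$$

This is positive because $y/\tau\ge1+\tau^2/3+\tau^4/5$.

Now restrict $\Phi$ to the plane of vectors $(a,a,b,b,0,\dots,0)$, which $F$ preserves. By (2.7), minimizing $\Phi$ along each ray gives a smooth function of the polar angle. The two positive eigenvalues show that this function has strict local maxima at $b=0$ and at $b=a$. Its minimum between them gives a critical point of $\Phi$ with $0<b<a$. ∎

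## 3. PERTURBATION OF THE SYMMETRIC SOLUTIONS

From now on $1<\beta<\beta_*$ is fixed, $N$ is large, $p\le N^{0.26}$ and $\varepsilon=N^{-0.36}$. Thus

$$p\varepsilon+p^{5/2}\varepsilon^2+p^4\varepsilon^3=o(1)\tag{3.1}$$

Constants $C$ may depend on $\beta$ and on a fixed $\delta$. All estimates are uniform in the other parameters.

To bound the number of real solutions from above, we count complex ones. Let

$$\mathcal B=\{z=x+iy\in\mathbb C^p:\ |x|<2\beta,\ |y|_1<\delta_1\}$$

where $|\cdot|_1$ is the $\ell^1$ norm and $\delta_1\le1$ is a small constant chosen below. On $\overline{\mathcal B}$ we have $|\operatorname{Im}\xi\cdot z|\le1$ for every $\xi\in[-1,1]^p$. So $F$, $G_0$ and $\kappa_{\mu\nu}$ extend holomorphically, and (2.6) remains valid. By (2.2) and Khintchine's inequality, these functions and their first two derivatives are bounded by $C$ in Euclidean operator norm.

For real $x\in\overline{\mathcal B}$, Lindeberg's method gives

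$$\kappa_{\mu\nu}(x)=-\tfrac13E\phi''(|x|Z)+O(|x|_\infty)\tag{3.2}$$

The main term is positive, since $tE\phi''(tZ)=E[Z\phi'(tZ)]<0$ for $t>0$ and $\phi''(0)=-2$.

Define the noise by $\eta=\nabla\Phi-\nabla\Phi_N$. Throughout this section we assume that

$$\|\eta'(z)\|\le\varepsilon\quad\text{on }\overline{\mathcal B}\tag{3.3}$$

As $\eta(0)=0$, this implies $|\eta(z)|\le\varepsilon|z|$.

A *root* is a zero in $\overline{\mathcal B}$ of $F+t\eta$, for some $t\in[0,1]$. Every real zero $x$ of $F+t\eta$ is a root. Indeed, $\eta'(0)=N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}-I$, so the Schwarz inequality gives $T|x|^2\le\sqrt{1+\varepsilon}\,|x|$.

**Proposition 3.1.** If $\delta_1$ is small enough, then for every root $z\ne0$ there is a $c$ of order $n\ge1$ with

$$|z-x^c|\le Cn|F(z)|\le C'n\varepsilon$$

*Proof.* Since $|F(z)-(1-T)z|\le C|z|^3$ and $|F(z)|\le\varepsilon|z|$, we have $|z|\ge1/C$. We claim that some index $\nu$ satisfies

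$$|z_\nu|^2\ge\frac1{Cp},\qquad|G_\nu(z)|\le C|F(z)|,\qquad|\kappa_{\mu\nu}(z)|\ge\frac1C\quad(\mu\ne\nu)\tag{3.4}$$

For small $\delta_1$, it suffices to check the last condition at $x=\operatorname{Re}z$.

By (3.2), there is a constant $\delta_0>0$ such that this condition holds for all pairs if $|x|_\infty\le\delta_0$. In that case, the indices with $|z_\nu|^2\ge|z|^2/2p$ carry at least half of $|z|^2$. One of them therefore has $|G_\nu|^2\le2|F|^2/|z|^2$.

If $|x|_\infty>\delta_0$, choose $\nu$ with $|x_\nu|$ maximal. The first two conditions are immediate. Moreover $|F(x)|\le C(\varepsilon+\delta_1)$. So (2.1), applied to $a=|x_\nu|$ and $b=|x_\mu|$, gives $1/q(u)\le(\beta+\beta_*)/2$ for small $\delta_1$. Proposition 2.2 gives the third condition. This proves (3.4).

By (2.6), $\kappa_{\mu\nu}z_\mu(z_\mu^2-z_\nu^2)=F_\mu-z_\mu G_\nu$. We also have $|w^3-w|\ge\frac14\operatorname{dist}(w,\{-1,0,1\})$ for all complex $w$. Hence some $c\in\{-1,0,1\}^p$ satisfies

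$$|z-z_\nu c|\le C|F(z)|/|z_\nu|^2=O(p\varepsilon)=o(1)$$

If $n$ is its order, then $n|z_\nu|^2\ge1/C$. So $z$ lies within $Cn|F(z)|$ of the complex line through $c$.

After a possible change of sign of $c$, the point $x$ lies within $o(1)$ of $s\hat c$ for some $s\ge1/C$, and $|F(s\hat c)|\le C\delta_1+o(1)$. By (2.7), the vector $d=z-x^c$ satisfies $|d|\le C\delta_1+o(1)$.

The component of $d$ orthogonal to $c$ is at most $Cn|F(z)|$. For the remaining component, use

$$\hat c\cdot F(z)=\sigma_n\psi'_{\hat c}(\sigma_n)\,\hat c\cdot d+O(|d|^2)$$

We obtain $|d|\le Cn|F(z)|+C|d|^2$, and the last term can be absorbed. ∎

For $c$ of order $n\ge1$, define

$$h_\mu(c)=\frac{\eta_\mu(x^c)}{\kappa\alpha_n^3},\qquad h_*=\frac2{3\sqrt3}\tag{3.5}$$

The critical values of $w^3-w$ are $\pm h_*$.

**Proposition 3.2.** Let $z$ be a root with parameter $t$, and suppose $|z-x^c|=O(n\varepsilon)$ for some $c$ of order $n\ge1$. Then

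(a) $G_0(z)=G_0(x^c)+O(\varepsilon)$;

(b) $|\operatorname{Im}z|_1=o(1)$;

(c) if $n\ge N^{1/6}$, the components of $w=z/\alpha_n$ satisfy

$$|w_\mu^3-w_\mu+th_\mu(c)|\le o(1)\,(1+|w_\mu|^3)\tag{3.6}$$

*Proof.* Put $d=z-x^c$.

(a) Some $\nu$ in the support of $c$ has both $|d_\nu|\le C\sqrt n\,\varepsilon$ and $|\eta_\nu(z)|\le C\varepsilon/\sqrt n$. In particular $|z_\nu|\ge\alpha_n/2$. Now compare

$$G_0(z)=-\kappa_{\nu0}(z)z_\nu^2-t\eta_\nu(z)/z_\nu$$

with $G_0(x^c)=-\kappa_{\nu0}(x^c)\alpha_n^2$.

(b) Let $J=F'(x^c)$. Expanding the second identity in (2.6) and using (a), we get $F(z)=Jd+\lambda x^c+e$, where $|\lambda|\le C|d|^2$ and

$$|e_\mu|\le C\big(\varepsilon|d_\mu|+|d|^2|x^c_\mu|^3+|d|\,|x^c_\mu|^2|d_\mu|+|x_\mu^c||d_\mu|^2+|d_\mu|^3\big)$$

Thus $|e|_1\le C(\sqrt p\,\varepsilon|d|+n^{-1/2}|d|^2+|d|^3)$. The equation for $z$ reads

$$d=-J^{-1}\big[t\eta(x^c)+t(\eta(z)-\eta(x^c))+\lambda x^c+e\big]$$

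and the first term is real.

The three spectral projections of $J$ have $\ell^1$ operator norm at most 2. By (2.8), (2.9) and Proposition 2.2, the $\ell^1$ and $\ell^2$ operator norms of $J^{-1}$ are at most $Cn$, while $|J^{-1}x^c|_1\le C\sqrt n$. Hence

$$|\operatorname{Im}d|_1\le C\big(n\sqrt p\,\varepsilon|d|+\sqrt n|d|^2+n|d|^3\big)=o(1)$$

by (3.1).

(c) By (2.8), (3.2) and (a), we have $\kappa_{\mu0}(z)=\kappa+o(1)$ and $G_0(z)=-(\kappa+o(1))\alpha_n^2$. Also $|\eta(z)-\eta(x^c)|\le Cn\varepsilon^2=o(\alpha_n^3)$. Insert these estimates in (2.6). ∎

We use the following facts from degree theory [14]. Suppose that a map into $\mathbb C^p$ is holomorphic near the closure of a bounded open subset of $\mathbb C^p$ and has no zero on its boundary. Then it has finitely many zeros inside. Each has a positive multiplicity, which is 1 if the Jacobian is invertible. The sum of the multiplicities is unchanged by homotopies without boundary zeros.

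**Corollary 3.3.** The map $F+\eta$ has exactly $3^p$ zeros in $\mathcal B$, counted with multiplicity.

*Proof.* By Propositions 3.1 and 3.2(b), there is no root on $\partial\mathcal B$. For $t=0$, Proposition 3.1 shows that the zeros are the points $x^c$. These are simple by Theorem 1.1. ∎

It remains to decide whether all these zeros are real.

**Proposition 3.4.** Fix $\delta>0$. If $|h_\mu(c)|\le h_*-\delta$ for all $\mu$ and all $c$ of order at least $N^{1/6}$, then $\Phi_N$ is standard.

*Proof.* It suffices to show that $F'+t\eta'$ is invertible at every real root $x$. By compactness and the implicit function theorem, the number of real zeros of each index is then independent of $t$, and Theorem 1.1 applies.

Invertibility is clear at $x=0$. Otherwise choose $c$ by Proposition 3.1. If $n<N^{1/6}$, the matrix differs from $F'(x^c)$ by $O(n\varepsilon)=o(1/n)$, which suffices.

Let $n\ge N^{1/6}$. By (3.6), the $w_\mu$ are bounded and $|3w_\mu^2-1|\ge1/C$. Put

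$$A_2=E\phi''(\xi\cdot x)=-3\kappa+o(1),\qquad A_4=E\phi^{(4)}(\xi\cdot x)$$

The diagonal entries of $F'(x)$ equal $G_0$. By Taylor's formula, the off-diagonal entries are

$$x_\mu x_\nu E\phi''(R+x_\mu U+x_\nu U')=x_\mu x_\nu\big[A_2-\tfrac13A_4(x_\mu^2+x_\nu^2)+O(n^{-2})\big]$$

Set $v_\mu=x_\mu(1-A_4x_\mu^2/(3A_2))$. Then $F'(x)=L+A_2vv^{\mathsf T}+O(n^{-2})$ in operator norm, where $L$ is diagonal with entries

$$G_0-A_2v_\mu^2=\kappa\alpha_n^2\,[3w_\mu^2-1+o(1)]$$

Thus $\|L^{-1}\|\le Cn$. Since $|w-c|^2=O(n^3\varepsilon^2)=o(n)$, we also have $v\cdot L^{-1}v=(1+o(1))\,n/(2\kappa)$. It follows that

$$(L+A_2vv^{\mathsf T})^{-1}=L^{-1}-\frac{A_2L^{-1}vv^{\mathsf T}L^{-1}}{1+A_2\,v\cdot L^{-1}v}$$

has norm at most $Cn$. The remaining perturbation has norm $O(n^{-2}+\varepsilon)=o(1/n)$. ∎

**Proposition 3.5.** Fix $\delta>0$. If $p\ge N^{1/5}$ and $h_1(c)\ge h_*+\delta$ for some $c\in\{\pm1\}^p$, then $\Phi_N$ has fewer than $3^p$ critical points.

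*Proof.* By Corollary 3.3, it suffices to find one nonreal zero of $F+\eta$ in $\mathcal B$. Flipping $c_1$ changes $h_1(c)$ by $O(p\varepsilon)$. After halving $\delta$, we may therefore assume that $c_1=1$.

The set $I=\{\mu:|h_\mu(c)|>0.1\}$ contains 1 and has $O(p^3\varepsilon^2)=o(p)$ elements. With $w=z/\alpha_p$, let

$$\mathcal B'=\big\{z\in\mathcal B:\ \operatorname{Re}w_1>-\tfrac12,\ \ |w_\mu-c_\mu|<\tfrac14\text{ for }\mu\notin I\big\}$$

Consider a root $z\in\overline{\mathcal B'}$. It is nonzero, so $|z-x^{c'}|\le Cp\varepsilon$ for some $c'$. If $\mu\notin I$ and $c'_\mu\ne c_\mu$, then $|z_\mu-x^{c'}_\mu|\ge\frac34\alpha_p$. Thus $c$ and $c'$ differ in $O(p^3\varepsilon^2)$ places. By (2.8),

$$|x^c-x^{c'}|\le C(p\varepsilon+1/p)\le C'p\varepsilon$$

So $z$ satisfies (3.6) with the given $c$.

This excludes roots on $\partial\mathcal B'$. First, there are none on $\partial\mathcal B$. Second, $|w_\mu-c_\mu|=\frac14$ implies $|w_\mu^3-w_\mu|>0.3$, which contradicts (3.6) for $\mu\notin I$. Third, for $w_1=-\frac12+is$,

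$$w_1^3-w_1+th_1(c)=\tfrac38+\tfrac32s^2+th_1(c)-i(\tfrac14s+s^3)$$

which again contradicts (3.6).

Since $F$ vanishes at $x^c\in\mathcal B'$, the map $F+\eta$ also has a zero in $\mathcal B'$. For real $w_1>-\frac12$ we have $w_1^3-w_1\ge-h_*$, and hence $w_1^3-w_1+h_1(c)\ge(1+|w_1|^3)/C$. By (3.6), this zero is not real. ∎

## 4. THE SIZE OF THE NOISE

The patterns are now random. We use Bernstein's inequality, the bounded differences inequality and the Sudakov–Fernique inequality [13].

**Proposition 4.1.** Almost surely, for all large $N$, the bound (3.3) holds for every $p\le N^{0.26}$.

*Proof.* Fix $z\in\overline{\mathcal B}$ and a real unit vector $e$. Then $e\cdot\eta'(z)e$ is the centered average of the variables $(e\cdot\xi_i)^2\phi(\xi_i\cdot z)$, whose subexponential norms are bounded. By Bernstein's inequality, its modulus exceeds $\varepsilon/8$ with probability at most $4e^{-N\varepsilon^2/C}$.

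Take a union bound over a $\frac14$-net of the unit sphere and an $N^{-1}$-net of $\overline{\mathcal B}$. There are $e^{O(p\ln N)}$ pairs, and $p\ln N=o(N\varepsilon^2)$. Treating real and imaginary parts separately, we get $\|\eta'\|\le\varepsilon/2$ on the second net. The Lipschitz constant of $\eta'$ is $O(p^{3/2})=o(N\varepsilon)$, so (3.3) follows. The failure probabilities are summable over $p$ and $N$. ∎

Let $Y,Y'$ be centered Gaussian vectors with at most $3^p$ components. If $E(Y_c-Y_{c'})^2\le E(Y'_c-Y'_{c'})^2+o(1)$ uniformly, then

$$E\max Y\le E\max Y'+o(\sqrt p)\tag{4.1}$$

To see this, add independent Gaussian variables of variance $o(1)$ to the components of $Y'$ and apply Sudakov–Fernique.

We can now justify (1.6) and (1.7). For $|r|\le1$,

$$\zeta'(0)(1-r)\le\zeta(1)-\zeta(r)\le\zeta'(1)(1-r)$$

Comparison with linear fields places the normalized maximum in (1.6) between $\sqrt{2\zeta'(0)/\pi}$ and $\sqrt{2\zeta'(1)/\pi}$. Here $\zeta'(0)=\sigma^2T^2$ and $\zeta'(1)=\sigma^2E\phi(\sigma Z)^2$, which gives (1.7).

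The same upper bound, applied to a tail of the series $\zeta$, reduces the existence of the limit to polynomial mixtures. For these, Theorem 1 of [11] shows that $p^{-1}E\ln\sum_s\exp[\theta\sqrt p\,X(s/\sqrt p)]$ converges for every $\theta>0$. After division by $\theta$, this quantity differs from the normalized maximum by at most $(\ln2)/\theta$. So the limit exists.

The next proposition shows that the threshold is determined by the solutions of full order.

**Proposition 4.2.** As $p\to\infty$, uniformly in $1\le n\le p$,

$$(n/p)^{3/2}\,E\max_{c\text{ of order }n}X(\hat c)\le(\mathcal E+o(1))\sqrt p$$

*Proof.* From $T=E\phi(\sigma Z)\le\sqrt{2/\pi}/\sigma$ we get $\sigma^2<2$. The mean of $\tanh^2$ with respect to the weight $\phi(t)^2dt$ is $1/5$. An additional weight that decreases in $|t|$ can only lower this mean. Hence

$$\zeta''(1)=4\sigma^4E[(\phi^2\tanh^2)(\sigma Z)]\le\tfrac45\sigma^2\zeta'(1)\le2\zeta'(1)$$

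Since $\zeta$ is odd, the nonconstant Taylor coefficients of $r\zeta''(r)-2\zeta'(r)$ are nonnegative. This function is therefore nonpositive on $[0,1]$, so $\zeta'(r)/r^2$ is nonincreasing there. With $\lambda=n/p$, we get $\zeta'(\lambda r)\ge\lambda^2\zeta'(r)$ for $|r|\le1$. Integration gives

$$\lambda^3[\zeta(1)-\zeta(r)]\le\zeta(\lambda)-\zeta(\lambda r)\tag{4.2}$$

Let $Y'_c$ be the average of $X(s/\sqrt p)$ over all $s\in\{\pm1\}^p$ that agree with $c$ on its support. Then $\max_cY'_c\le\max_sX(s/\sqrt p)$. For independent uniform completions $s,s'$ of $c,c'$, the overlap $s\cdot s'/p$ has mean $\lambda\,\hat c\cdot\hat c'$ and variance at most $1/p$. Thus

$$EY'_cY'_{c'}=\zeta(\lambda\,\hat c\cdot\hat c')+O(p^{-1/2})$$

By (4.2), we may apply (4.1) with $Y_c=\lambda^{3/2}X(\hat c)$. ∎

**Proposition 4.3.** Almost surely, uniformly in $N^{1/6}\le n\le p\le N^{0.26}$, in $\mu\le p$ and in the choice of sign,

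$$\max_{c\text{ of order }n}\big(\pm\sqrt N\,\eta_\mu(x^c)\big)=E\max_{c\text{ of order }n}X(\hat c)+o(\sqrt p)$$

*Proof.* Changing one $\xi_i$ changes the left side by at most $2/\sqrt N$. It therefore deviates from its mean by more than $\ln N$ with probability at most $2e^{-(\ln N)^2/2}$. This is summable over all parameters, so it remains to compute the mean.

The vector being maximized is $N^{-1/2}\sum_iV_i$, where the $V_i$ are independent, identically distributed and centered, with $|V_i|_\infty\le2$. By Lindeberg's method and (2.8), their covariance is

$$E[\tanh(\xi\cdot x^c)\tanh(\xi\cdot x^{c'})]-T^2x^c_\mu x^{c'}_\mu=\zeta(\hat c\cdot\hat c')+o(1)\tag{4.3}$$

We pass to a Gaussian vector by smoothing the maximum, as in [12]. Let $\Psi(v)=\theta^{-1}\ln\sum_ce^{\theta v_c}$ with $\theta=p^{2/3}$. Then $|\Psi(v)-\max_cv_c|\le p^{1/3}\ln3$, and the third derivative of $\Psi$ in a direction $d$ is at most $C\theta^2|d|_\infty^3$ in modulus.

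In a normalized sum of $m$ terms, successively replace each $V_i/\sqrt m$ by $(V_i'+V_i'')/\sqrt{2m}$, using independent copies. The first two moments agree, so $E\Psi$ changes by at most $C\theta^2m^{-1/2}$ in total. Sum this over $m=N,2N,4N,\dots$ and apply the central limit theorem. It follows that $E\Psi$ is within $C\theta^2N^{-1/2}=o(1)$ of its value for a Gaussian vector with covariance (4.3). Now apply (4.1) in both directions. ∎

*Proof of Theorem 1.2.* By Proposition 4.1, the results of Section 3 apply. If $p<N^{1/6}$, the hypothesis of Proposition 3.4 is vacuous.

Otherwise, (2.8), (3.5) and Propositions 4.2 and 4.3 give

$$|h_\mu(c)|\le(1+o(1))\frac{\mathcal E\,p^2}{\kappa\sigma^3\sqrt N}=(1+o(1))\,h_*\left(\frac p{KN^{1/4}}\right)^2$$

for all $\mu$ and all $c$ of order at least $N^{1/6}$. Part (i) follows from Proposition 3.4.

By (1.6) and Proposition 4.3 with $n=p$, the maximum of $h_1(c)$ over $c\in\{\pm1\}^p$ is asymptotic to the same expression. Part (ii) follows from Proposition 3.5. ∎
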